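# Query Complexity of Combining Experts for Convex and Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradients a meta-algorithm needs in order to compete with $N$ experts whose predictions may change arbitrarily, when the losses are convex, smooth and slowly varying. Let $T$ be the horizon and $V$ a bound on the gradient variation. Regret $O(\sqrt{V\ln N})$ is known to be attainable with one extra gradient in every round. Existing gradient-variation guarantees that use only the gradient at the played point require the comparator to move slowly. We show that with $B$ extra gradients in total, the minimax regret is

$$\Theta\Big(\sqrt{V\ln N}+\min\Big\{(TV)^{1/4}\sqrt{\ln N},\ \frac{T\ln N}{B+1}\Big\}\Big)$$

for $V\ge \ln N$, $N\le 2^T$ and dimension $\Omega(\log T)$. Hence one gradient per round improves on $\sqrt T$ but cannot reach $\sqrt V$, while $O(T\sqrt{\ln N/V})$ extra gradients already recover the full rate. A single algorithm attains the whole trade-off without knowing $V$. We also determine the one-gradient minimax dynamic regret against comparators that follow a dynamical model.

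## 1 Introduction

A learning system often has to merge the predictions of procedures that it does not control, such as context-dependent policies, forecasting models, or other online learners. This task fits naturally into online convex optimization. In round $t$, the learner sees predictions $x_{t,1},\dots,x_{t,N}$ in a convex set $\mathcal X$, plays $x_t\in\mathcal X$, and pays $f_t(x_t)$ for a convex function $f_t$. It is evaluated by

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{i\in[N]}\sum_{t=1}^T f_t(x_{t,i}).$$

For bounded gradients, Hedge (Freund and Schapire, 1997) guarantees $O(\sqrt{T\ln N})$ using only $\nabla f_t(x_t)$. For smooth losses, one would like to replace $T$ by the *gradient variation* of Chiang et al. (2012),

$$V_T=\sum_{t=1}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad f_0\equiv0 .$$

Zhao et al. (2020) achieved this with VariationHedge, the meta-algorithm inside their method for dynamic regret. It averages the new predictions with the old weights, and queries the previous loss at this *instrumental point*. Apart from the variation itself, the resulting forecast of the gradient errs only because the weights then change, and a negative term in the regret bound pays for that change. The outcome is $O(\sqrt{V_T\ln N}+\ln N)$ regret however fast the experts move, at the cost of a second gradient in every round.

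Gradients at unplayed points can be expensive or unavailable, so much subsequent work has pursued *one-gradient feedback* (Yan et al., 2023, 2024; Zhao et al., 2024; Yu and Zhao, 2026). These guarantees either fix the comparator or charge for its movement. For unrestricted experts, we know of no one-gradient variation bound that improves on Hedge, and no lower bound separating the two feedback models. This leaves the question: *how many gradients does it take to combine arbitrary experts at the gradient-variation rate?*

**Our results.** We determine the minimax regret up to universal constants for every budget $B$ of extra gradients (Theorem 2). Take unit smoothness and diameter, $N=2$ and $1\le V\ll T$. The result then says the following.

- With no extra gradient, the minimax regret is $\Theta((TV)^{1/4})$. A learner restricted to averaging the current predictions suffers $\Omega(\sqrt T)$, even if all losses are identical.
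- Up to $T^{3/4}V^{-1/4}$ extra gradients do not change the order of the regret. Beyond that, it falls as $T/B$.
- $\Theta(T/\sqrt V)$ extra gradients are necessary and sufficient for $O(\sqrt V)$ regret.

For example, when $V=\sqrt T$, the one-gradient regret improves from $T^{1/2}$ to $T^{3/8}$. The number of extra gradients needed for regret $T^{1/4}$ drops from $T$ to $T^{3/4}$.

**Technical contributions.** VariationHedge moves its weights at its learning rate, so its negative term covers only the current round. We query an instrumental point on a random subset of rounds, and correct the weights there at the largest scale that smoothness permits. The negative term of one queried round then pays for many unqueried ones.

When queries are too scarce for this, we rely on an extra expert that repeats the learner's last decision. Small regret against it forces consecutive observed gradients to be close, even though the decisions may jump. The two mechanisms need different optimism, which we learn online.

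The lower bound hides many convex "traps" in the losses. The traps never change, so they contribute only a constant to $V_T$, but the experts keep leading the learner to locations it has not inspected.

## 2 Related Work

### 2.1 Gradient-Variation Regret

Chiang et al. (2012) proved $O(\sqrt{V_T})$ static regret for smooth losses. Zhao et al. (2020) extended this to dynamic regret, using optimistic Hedge (Rakhlin and Sridharan, 2013) and its negative term (Syrgkanis et al., 2015). We borrow their instrumental point, and also their use of a parallel learner to select the optimism, which goes back to Rakhlin and Sridharan (2013). Xie et al. (2024) decouple the meta-algorithm from the experts in another way, by querying function values at the experts' predictions.

Under one-gradient feedback, Zhao et al. (2024) and Yan et al. (2023) cancel the movement of the base learners using negative terms in those learners' own bounds. Yan et al. (2024) use the Bregman divergence to the comparator. Yu and Zhao (2026) penalize the distance to the previous decision and pay for the comparator's path length. Related methods cover interval regret (Xie et al., 2026) and unbounded domains (Zhao et al., 2026).

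We apply the Bregman argument of Yan et al. (2024) with the previous decision in place of the comparator. The resulting sum telescopes into a function variation (Besbes et al., 2015), as in the analysis of Campolongo and Orabona (2020). Bubeck et al. (2019) favor the most recent action in their path-length bounds for bandits.

### 2.2 Learning with Few Queries

The idea that randomly timed queries earn enough negative regret to pay for the remaining rounds appears in Bhaskara et al. (2021) and Russo et al. (2024). The former obtain optimistic bounds from $O(\sqrt T)$ hints for linear losses on a ball. The latter prove that $B$ queries revealing the current best action give regret $\Theta(\min\{\sqrt T,T/B\})$. Our $T/B$ term has the same origin, and our lower bound, like theirs, makes informative rounds rare.

Our queries are weaker, since each returns one gradient of a *past* function. Neither paper treats the unknown curvature of the losses, which is the source of our $(TV)^{1/4}$ term.

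## 3 Upper Bounds

We state the protocol, describe the algorithm, and then give its guarantees. The proofs are in Appendix A.

### 3.1 Protocol and Assumptions

Norms are Euclidean, and $\Pi$ denotes projection.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with diameter at most $D$.

**Assumption 2.** Every $f_t$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient there, where $L>0$.

In round $t$, an adversary who knows the past fixes $f_t$ and the predictions $x_{t,i}\in\mathcal X$. The learner sees the predictions. It may then make *extra queries* $\nabla f_s(x)$, with $s<t$ and $x\in\mathcal X$. Finally it plays $x_t\in\mathcal X$ and receives $g_t=\nabla f_t(x_t)$.

A learner has *budget* $B$ if it makes at most $B$ extra queries in expectation against every adversary. The case $B=0$ is one-gradient feedback. A learner is *averaging* if $x_t$ always lies in the convex hull of $x_{t,1},\dots,x_{t,N}$.

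We need no bound on the gradients, because $V_T$ includes the term $t=1$. Write $\tau=LD^2$ and $n=1+\ln N$, and define the function variation

$$V_T^f=\sum_{t=1}^T\sup_{x,y\in\mathcal X}\big[(f_t-f_{t-1})(x)-(f_t-f_{t-1})(y)\big].$$

The mean value theorem and the Cauchy–Schwarz inequality give $V_T^f\le D\sqrt{TV_T}$.

### 3.2 Meta-Algorithm

#### 3.2.1 Weights and Instrumental Point

We add an *echo expert* $x_{t,0}=x_{t-1}$, so $i$ ranges over $0,\dots,N$. The instrumental point and its weights are

$$\bar x_t=\sum_i p_{t,i}x_{t,i},\qquad p_{t,i}\propto\exp\Big(\frac{R_{t-1,i}+m_{t,i}}{\lambda_t}\Big). \tag{1}$$

Here $R_{t,i}=\sum_{s\le t}r_{s,i}$ and $r_{t,i}=\langle g_t,\bar x_t-x_{t,i}\rangle$. The optimism $m_t$ uses only the last observed gradient and a parameter $\beta_t\in[0,1]$:

$$\hat r_{t,i}=\langle g_{t-1},\bar x_t-x_{t,i}\rangle,\qquad \kappa_{t,i}=\Pi_{[-\tau,\tau]}[\hat r_{t,i}],\qquad m_{t,i}=\hat r_{t,i}-\beta_t\kappa_{t,i}. \tag{2}$$

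The choice $\beta_t=0$ trusts $g_{t-1}$ fully. The choice $\beta_t=1$ discards the part of $\hat r_t$ that could be caused by the move from $x_{t-1}$ to $\bar x_t$.

The right sides in (2) depend on $\bar x_t$ only through the scalar $\alpha=\langle g_{t-1},\bar x_t\rangle$. Substituting (2) into (1) gives a continuous map from $[\min_i\langle g_{t-1},x_{t,i}\rangle,\max_i\langle g_{t-1},x_{t,i}\rangle]$ to itself, and we take $\alpha$ to be its smallest fixed point. Wei et al. (2016) use a scalar fixed point in the same way.

For a vector $z$ indexed by the experts, write $\|z\|_t^2=\sum_ip_{t,i}z_i^2$.

#### 3.2.2 Correction on Queried Rounds

Let $h_t=\nabla f_{t-1}(\bar x_t)$, and define

$$\tilde r_{t,i}=\langle h_t,\bar x_t-x_{t,i}\rangle,\qquad c_t=\tilde r_t-(\hat r_t-\kappa_t),\qquad C_t=\|c_t\|_t^2,$$

$$\Delta_t=\frac1{4\tau}\sum_ip_{t,i}c_{t,i}(x_{t,i}-\bar x_t). \tag{3}$$

The learner draws $\xi_t\sim\mathrm{Bernoulli}(q)$, queries $h_t$ only if $\xi_t=1$, and plays

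$$x_t=\bar x_t+\xi_t\theta_t\Delta_t,\qquad\theta_t\in[0,1]. \tag{4}$$

The analysis uses the quantities in (3) in every round, whether or not the learner observes them.

#### 3.2.3 Learning the Parameters

After receiving $g_t$, let $z_t=r_t-m_t$ and $\bar z_t=\sum_ip_{t,i}z_{t,i}$, and set

$$\delta_t=\lambda_t\ln\sum_ip_{t,i}e^{(z_{t,i}-\bar z_t)/\lambda_t},\qquad \phi_t(\beta)=\|r_t-\hat r_t+\beta\kappa_t\|_t^2,$$

$$b_t=\xi_t\Big(\langle g_t-h_t,\Delta_t\rangle-\frac{C_t}{4\tau}\Big).$$

With the convention $0/0=0$, the updates are

$$\lambda_{t+1}=\lambda_t+\frac{\delta_t}{n},\qquad \beta_{t+1}=\Pi_{[0,1]}\Big[\beta_t-\frac{\phi_t'(\beta_t)}{4\tau^2}\Big],\qquad \theta_{t+1}=\Pi_{[0,1]}\Bigg[\theta_t-\frac{b_t}{\sqrt{2\sum_{s\le t}b_s^2}}\Bigg]. \tag{5}$$

The first is the AdaHedge rule (de Rooij et al., 2014). The other two are gradient steps.

> **Algorithm 1: ProbeHedge**
>
> **Input:** $L$, $D$ and a query probability $q\in[0,1]$.
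>
> Choose any $x_0\in\mathcal X$. Set $g_0=0$, $R_0=0$, $\lambda_1=8\tau$ and $\beta_1=\theta_1=0$. For $t=1,\dots,T$:
>
> 1. Receive $x_{t,1},\dots,x_{t,N}$ and set $x_{t,0}=x_{t-1}$.
> 2. Compute $p_t$ and $\bar x_t$ from (1) and (2).
> 3. Draw $\xi_t$. If $\xi_t=1$, query $h_t$ and compute (3).
> 4. Play (4), receive $g_t$, and apply (5).

### 3.3 Regret Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, for any $N\ge1$, ProbeHedge satisfies the following bounds simultaneously.*

*(a) On every run,* $\ \mathrm{Reg}_T\le 39D\sqrt{nV_T}+20\sqrt{n\tau V_T^f}+142\,\tau n$.

*(b) If $q>0$,* $\ \mathbb E\,\mathrm{Reg}_T\le 27D\sqrt{n\,\mathbb EV_T}+321\,\tau n/q$.

*(c) On every run,* $\ \mathrm{Reg}_T\le 21D\sqrt{nV_T}+18\tau\sqrt{nT}+21\tau n$.

*If the echo expert is omitted, the algorithm is averaging, and (b) and (c) still hold.*

**Remark 1.** The idea behind (b) is as follows. Acting without $h_t$ costs about $\sqrt{n\sum_tC_t}$ in total. A queried round gains about $C_t/\tau$, even after paying for the gradient change caused by the correction. The expected balance is $\sqrt{n\sum_tC_t}-(q/\tau)\sum_tC_t=O(\tau n/q)$. At $q=1$ this recovers the rate of VariationHedge.

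**Remark 2.** At $q=0$ the algorithm is deterministic and uses one gradient per round. Bound (a) is then $O(\sqrt{nV_T}+\sqrt n\,(TV_T)^{1/4}+n)$, with no dependence on the movement of any expert.

## 4 Minimax Bounds

We now show that Theorem 1 cannot be improved, and apply it to dynamic regret. The proofs are in Appendices B and C.

### 4.1 The Trade-off between Queries and Regret

Let $\mathcal R(T,N,V,B)$ be the infimum, over learners with budget $B$, of the worst expected regret against adversaries that satisfy Assumption 2 and $V_T\le V$. Define $\mathcal R^{\rm avg}$ in the same way for averaging learners. The symbol $\asymp$ hides universal constants only.

**Theorem 2.** *Let $\mathcal X$ be a ball of diameter $D$ in dimension $d\ge1+36\ln(T^2+T)$. For $2\le N\le2^T$, $V\ge L^2D^2\ln N$ and every $B\ge0$,*

$$\mathcal R\asymp D\sqrt{V\ln N}+\min\Big\{D\sqrt{LD\sqrt{TV}\,\ln N},\ \frac{LD^2\,T\ln N}{B+1}\Big\},$$

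$$\mathcal R^{\rm avg}\asymp D\sqrt{V\ln N}+\min\Big\{LD^2\sqrt{T\ln N},\ \frac{LD^2\,T\ln N}{B+1}\Big\}.$$

*The upper bounds hold on every domain satisfying Assumption 1. The lower bounds hold for oblivious adversaries, even if every gradient comes with the function value.*

**Remark 3.** The condition on $V$ describes the range in which the bound $O(D\sqrt{V\ln N}+LD^2\ln N)$ of VariationHedge is governed by its first term. The theorem also holds when the budget must be respected on every run; see Appendix B.1.

The separation between the feedback models already occurs in one dimension.

**Theorem 3.** *Let $\mathcal X=[0,D]$ and $N=2$, and let $m\ge2$ be an integer with $T\ge4m^2$. There is a distribution over instances with $\mathbb EV_T\le3L^2D^2T/m^3$ on which every one-gradient learner has $\mathbb E\,\mathrm{Reg}_T\ge LD^2\sqrt T/(114m)$.*

For $m=\lceil T^{1/3}\rceil$, one gradient per round gives regret $\Omega(T^{1/6})$, while two give $O(1)$ by Theorem 1(b).

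### 4.2 Significance for Dynamic Regret

Fast-moving comparators arise when the environment follows a dynamical model (Hall and Willett, 2013). Suppose that a nonexpansive map $\Phi_t:\mathcal X\to\mathcal X$ is revealed just before round $t+1$. A comparator sequence is measured by its deviation

$$P_T'=\sum_{t<T}\|u_{t+1}-\Phi_t(u_t)\|.$$

Zhang et al. (2018) bound the dynamic regret $\sum_t[f_t(x_t)-f_t(u_t)]$ by $O(\sqrt{T(1+P_T')})$. When every $\Phi_t$ is the identity, Zhao et al. (2024) replace $T$ by $1+P_T'+V_T$ using one gradient per round. The next result shows that this replacement is impossible for general models, and identifies the correct one.

**Theorem 4.** *Let $\mathcal X$ be as in Theorem 2, $0\le P\le D(T-1)$ and $V\ge L^2D(D+P)$. Under one-gradient feedback, the minimax dynamic regret over instances with $V_T\le V$ and comparators with $P'_T\le P$ is*

$$\Theta\Big(\sqrt{(D^2+DP)\big(V+LD\sqrt{TV}\big)}\Big).$$

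## 5 Conclusion

We have determined how the gradient-variation regret against arbitrary experts depends on the number of gradient queries. One gradient per round gives $(TV)^{1/4}$, so one-gradient ensembles that reach $\sqrt V$ must rely on some structure in their experts. Querying an instrumental point on a $\sqrt{\ln N/V}$ fraction of the rounds removes the need for such structure.

Two cases remain open. In fixed dimension, Theorem 3 gives a polynomial separation but does not match Theorem 1. We also have not determined the rate for $V<L^2D^2\ln N$.

## Appendix A. Proof of the Upper Bounds

Let $v_t=D\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$, and define

$$W=\sum_tv_t^2=D^2V_T,\qquad C=\sum_tC_t,\qquad \hat V=\sum_t\|g_t-g_{t-1}\|^2,$$

$$S=\sum_t\|z_t\|_t^2,\qquad Z=\Big(\sum_t\xi_t(C_t-2v_t^2)\Big)_+,\qquad \Lambda=\max_i\sum_t\langle g_t,x_t-x_{t,i}\rangle .$$

The maximum includes the echo expert when it is present. By convexity, $\mathrm{Reg}_T\le\Lambda$. Moreover,

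$$\Lambda=\max_iR_{T,i}+\sum_t\langle g_t,x_t-\bar x_t\rangle. \tag{6}$$

We bound the two terms separately, and then prove (a)–(c) for $\Lambda$.

### A.1 Analysis of the Weights

**Lemma 1.** $\max_iR_{T,i}\le8\tau n+2\sqrt{n(3S+20W)}$.

*Proof.* Let $\Psi_t(\lambda)$ be $\lambda$ times the logarithm of the uniform average of $e^{R_{t,i}/\lambda}$ over the experts. It is nonincreasing in $\lambda$ by the power mean inequality. Jensen's inequality gives $\delta_t\ge0$, so $\lambda_t$ is nondecreasing. By (1),

$$\Psi_t(\lambda_t)-\Psi_{t-1}(\lambda_t)=\lambda_t\ln\sum_ip_{t,i}e^{z_{t,i}/\lambda_t}-\lambda_t\ln\sum_ip_{t,i}e^{-m_{t,i}/\lambda_t}.$$

By Jensen's inequality, the last term, including its sign, is at most $\sum_ip_{t,i}m_{t,i}$. This equals $-\bar z_t$, because $\sum_ip_{t,i}r_{t,i}=0$. The right side is therefore at most $\delta_t$.

Summing gives $\Psi_T(\lambda_{T+1})\le\sum_t\delta_t=n(\lambda_{T+1}-\lambda_1)$. Since $\ln(N+1)\le n$,

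$$\max_iR_{T,i}\le2n\lambda_{T+1}-n\lambda_1. \tag{7}$$

Smoothness gives $|r_{t,i}-\hat r_{t,i}|\le D\|g_t-g_{t-1}\|\le v_t+\tau$, so $|z_{t,i}|\le v_t+2\tau$. There are two cases.

- If $v_t\le2\tau$, then $|z_{t,i}|\le\lambda_t/2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields $\delta_t\le\|z_t\|_t^2/\lambda_t\le\|z_t\|_t/2$.
- If $v_t>2\tau$, then $|z_{t,i}|\le2v_t$. Hoeffding's lemma yields $\delta_t\le2v_t^2/\lambda_t$. Also $\delta_t\le\max_i(z_{t,i}-\bar z_t)\le4v_t$.

In both cases, using $n\ge1$,

$$n(\lambda_{t+1}^2-\lambda_t^2)\le2\lambda_t\delta_t+\delta_t^2\le3\|z_t\|_t^2+20v_t^2 .$$

Hence $\lambda_{T+1}\le8\tau+\sqrt{(3S+20W)/n}$. Substituting into (7) proves the lemma. ∎

### A.2 Analysis of the Correction

**Lemma 2.** *In every round, $x_t$ is a convex combination of the points $x_{t,i}$, and*

$$C_t\le4\tau^2,\qquad\|\Delta_t\|\le\frac{D\sqrt{C_t}}{4\tau},\qquad\langle h_t,\Delta_t\rangle\le-\frac{C_t}{4\tau},\qquad D\|g_t-h_t\|\le v_t+\frac{\sqrt{C_t}}4 .$$

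*Proof.* Both $h_t$ and $g_{t-1}$ are gradients of $f_{t-1}$ on $\mathcal X$, so $\|h_t-g_{t-1}\|\le LD$. Thus $\tilde r_{t,i}$ lies in the interval $I=[\hat r_{t,i}-\tau,\hat r_{t,i}+\tau]$.

The number $s=\hat r_{t,i}-\kappa_{t,i}$ is the projection of $0$ onto $I$, and $c_{t,i}=\tilde r_{t,i}-s$. Therefore $|c_{t,i}|\le2\tau$ and $c_{t,i}s\ge0$. The first fact gives $C_t\le4\tau^2$. The second gives $c_{t,i}\tilde r_{t,i}\ge c_{t,i}^2$, so

$$\langle h_t,\Delta_t\rangle=-\frac1{4\tau}\sum_ip_{t,i}c_{t,i}\tilde r_{t,i}\le-\frac{C_t}{4\tau}.$$

With $\bar c_t=\sum_ip_{t,i}c_{t,i}$, we have

$$\bar x_t+\Delta_t=\sum_ip_{t,i}\Big(1+\frac{c_{t,i}-\bar c_t}{4\tau}\Big)x_{t,i}.$$

These coefficients are nonnegative and sum to one, and $x_t$ lies between $\bar x_t$ and this point. The bound on $\|\Delta_t\|$ follows from the Cauchy–Schwarz inequality. Finally, $D\|g_t-h_t\|\le v_t+LD\|\Delta_t\|\le v_t+\sqrt{C_t}/4$. ∎

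**Lemma 3.** $\sum_t\langle g_t,x_t-\bar x_t\rangle\le-Z/(16\tau)+6\tau+3\sqrt W$.

*Proof.* Lemma 2 gives $\langle g_t,x_t-\bar x_t\rangle\le\theta_tb_t$ and

$$|\langle g_t-h_t,\Delta_t\rangle|\le\frac{v_t\sqrt{C_t}+C_t/4}{4\tau}.$$

Using $v_t\sqrt{C_t}\le v_t^2+C_t/4$ and $\sqrt{C_t}\le2\tau$, we obtain

$$b_t\le-\frac{\xi_t(C_t-2v_t^2)}{8\tau},\qquad b_t^2\le\frac{\xi_t}4\Big(v_t+\frac54\sqrt{C_t}\Big)^2\le\frac34\xi_t(C_t+v_t^2).$$

Thus $\min\{0,\sum_tb_t\}\le-Z/(8\tau)$ and $\sum_tb_t^2\le\frac34(Z+3W)$. By Lemma 5(ii),

$$\sum_t\theta_tb_t\le-\frac Z{8\tau}+\sqrt{3Z/2}+3\sqrt W .$$

The claim follows from $\sqrt{3Z/2}\le Z/(16\tau)+6\tau$. ∎

### A.3 Analysis of the Optimism

**Lemma 4.** *Let $Q=\min\{D^2\hat V,\,3(C+W)\}$. Then $S\le2Q+4\tau^2$.*

*Proof.* We use the self-bounding argument of Srebro et al. (2010). Each $\phi_t$ is convex, $S=\sum_t\phi_t(\beta_t)$, and $\phi_t'(\beta)^2\le4\tau^2\phi_t(\beta)$ because $\|\kappa_t\|_t\le\tau$. For every $\beta\in[0,1]$, Lemma 5(i) gives

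$$S-\sum_t\phi_t(\beta)\le2\tau^2+S/2 .$$

It remains to take $\beta\in\{0,1\}$. We have $\phi_t(0)\le D^2\|g_t-g_{t-1}\|^2$. By Lemma 2,

$$\phi_t(1)=\|c_t+r_t-\tilde r_t\|_t^2\le\Big(\frac54\sqrt{C_t}+v_t\Big)^2\le3(C_t+v_t^2).\qquad∎$$

### A.4 Proof of Theorem 1

Substituting Lemmas 1, 3 and 4 into (6) gives, on every run,

$$\Lambda\le21\tau n+12\sqrt{nW}+5\sqrt{nQ}-\frac Z{16\tau}. \tag{8}$$

**Part (a).** Inserting $\nabla f_t(x_{t-1})$ and applying Lemma 6 gives

$$D^2\|g_t-g_{t-1}\|^2\le2v_t^2+4\tau\big[f_t(x_{t-1})-f_t(x_t)+\langle g_t,x_t-x_{t-1}\rangle\big].$$

The inner products sum to at most $\Lambda$, because $x_{t-1}$ is the prediction of the echo expert. Writing $f_t=\sum_{s\le t}(f_s-f_{s-1})$ and exchanging the order of summation,

$$\sum_t[f_t(x_{t-1})-f_t(x_t)]=\sum_s\big[(f_s-f_{s-1})(x_{s-1})-(f_s-f_{s-1})(x_T)\big]\le V_T^f .$$

Consequently,

$$D^2\hat V\le2W+4\tau(V_T^f+\Lambda). \tag{9}$$

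We may assume $\Lambda\ge0$. Combining (8), (9) and $Q\le D^2\hat V$,

$$\Lambda\le21\tau n+(12+5\sqrt2)\sqrt{nW}+10\sqrt{n\tau V_T^f}+10\sqrt{n\tau\Lambda}.$$

The last term is at most $\Lambda/2+50\tau n$, and rearranging proves (a).

**Part (b).** Assume $\mathbb EW<\infty$, since otherwise there is nothing to prove. Both $C_t$ and $v_t$ are determined before $\xi_t$ is drawn. Hence $\mathbb EZ\ge q(\mathbb EC-2\,\mathbb EW)$, and so $\mathbb EQ\le9\,\mathbb EW+3\,\mathbb EZ/q$. Taking expectations in (8) and using Jensen's inequality,

$$\mathbb E\Lambda\le21\tau n+27\sqrt{n\,\mathbb EW}+5\sqrt{\frac{3n\,\mathbb EZ}q}-\frac{\mathbb EZ}{16\tau}.$$

The last two terms sum to at most $300\tau n/q$, which proves (b).

**Part (c).** Substitute $Q\le3(4\tau^2T+W)$ into (8).

Only (9) uses the echo expert. The final statement of the theorem therefore follows from Lemma 2. ∎

## Appendix B. Proof of the Minimax Bounds

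### B.1 Upper Bounds in Theorem 2

The assumptions give $n=O(\ln N)$ and $\tau n=O(D\sqrt{V\ln N})$. Run ProbeHedge with $q=\min\{1,B/T\}$, omitting the echo expert for $\mathcal R^{\rm avg}$.

Parts (a) and (c) of Theorem 1 give the first entries of the two minima. For $B\ge1$, part (b) gives the second entries, since $1/q\le1+2T/(B+1)$. For $B<1$, they follow from (c), since $\sqrt{nT}\le2nT/(B+1)$.

Suppose now that an integer budget $1\le B\le T$ must hold on every run. Use $q=B/(2T)$, and force $\xi_t=0$ after the $B$-th query. Inequalities (8) and (9) are unchanged. The argument for (b) controls the sum of $C_t$ up to the round in which the budget runs out.

By the Chernoff bound, the budget runs out with probability at most $e^{-B/6}$. The later rounds thus add at most $4\tau^2Te^{-B/6}$ to $\mathbb EC$. They add $O(\tau\sqrt{nT}e^{-B/12})=O(\tau nT/B)$ to the regret.

### B.2 Lower Bounds in Theorem 2

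Center $\mathcal X$ at the origin. Let $k=\lfloor\log_2N\rfloor\le T$, and split the rounds into $k$ consecutive blocks, each of length at least $T/(2k)$.

Each instance below offers two points per round. An expert chooses the first or the second point once for each block. We include all $2^k$ such experts, with duplicates to reach $N$. The instances are random and independent of the learner, so it suffices to bound the expected regret from below.

**Linear instance.** Fix a unit vector $e$, and let $f_t(x)=\frac12\sqrt{V/T}\,\sigma_t\langle e,x\rangle$ with independent uniform signs $\sigma_t$. Then $V_T\le V$. The two points are $\pm De/2$.

Queries concern past functions only, so the learner's expected loss is zero. Applying Lemma 7 to each block gives

$$\mathbb E\,\mathrm{Reg}_T\ge\frac D4\sqrt{\frac VT}\cdot k\sqrt{\frac T{10k}}\ge\frac{D\sqrt{Vk}}{13}. \tag{10}$$

**Caps.** Let $M=T^2+T$ and fix a unit vector $e_0$. Draw $M$ independent normalized sign vectors $e_j'$ in $e_0^\perp$. By Hoeffding's inequality, a given pair has inner product above $1/3$ with probability at most $e^{-(d-1)/18}\le M^{-2}$. We can therefore fix an outcome with no such pair.

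The unit vectors $e_j=\frac12e_0+\frac{\sqrt3}2e_j'$, $j\in[M]$, satisfy $\langle e_0,e_j\rangle=1/2$, and $\langle e_j,e_{j'}\rangle\le1/2$ for $j\ne j'$.

Put $\ell=D/32$, so that $\mathcal X$ has radius $16\ell$. Define the caps

$$\mathcal C_j=\{x\in\mathcal X:\langle e_j,x\rangle\ge14\ell\}.$$

They are pairwise disjoint, since a common point would give $28\ell\le\langle e_j+e_{j'},x\rangle\le16\sqrt3\,\ell<28\ell$.

**Traps.** Define

$$H(u)=\begin{cases}0,&u\le0,\\ Lu^2/2,&0\le u\le\ell,\\ L\ell(u-\ell/2),&u\ge\ell.\end{cases} \tag{11}$$

Note that $H(u)\ge L\ell(u-\ell/2)$ for all real $u$. For $\rho\in(0,1/2]$, draw independent $\mathrm{Bernoulli}(\rho)$ bits $\zeta_1,\dots,\zeta_M$, and set

$$\mathcal K=\{x\in\mathbb R^d:\langle e_j,x\rangle\le14\ell\text{ whenever }\zeta_j=1\},\qquad F(x)=H(\operatorname{dist}(x,\mathcal K)).$$

The function $F$ is the Moreau envelope $\min_y\{L\ell\operatorname{dist}(y,\mathcal K)+\frac L2\|x-y\|^2\}$. It is therefore convex, $L$-smooth and $L\ell$-Lipschitz on $\mathbb R^d$.

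Suppose that $x\in\mathcal C_j$ and $\zeta_j=1$. The projection of $x$ onto the half-space $\{\langle e_j,\cdot\rangle\le14\ell\}$ has norm at most $\|x\|$, so it lies in $\mathcal C_j$. It then lies in no other cap, and hence is the projection of $x$ onto $\mathcal K$. Points of $\mathcal X$ outside all such caps belong to $\mathcal K$. Thus

$$F(x)=\zeta_jH(\langle e_j,x\rangle-14\ell),\qquad\nabla F(x)=\zeta_jH'(\langle e_j,x\rangle-14\ell)\,e_j\qquad(x\in\mathcal C_j), \tag{12}$$

and both vanish on the rest of $\mathcal X$.

**Trap instance.** Draw $J_1,\dots,J_T$ uniformly from $[M]$ without replacement, independently of the bits. Let

$$f_t(x)=F(x)-\rho L\ell\langle e_{J_t},x\rangle,$$

and let the two points of round $t$ be $15\ell e_{J_t}$ and $16\ell e_{J_t}$. Then $V_T\le L^2D^2(1+T\rho^2)/256$, which is at most $V$ whenever $\rho\le\sqrt{V/T}/(LD)$.

**Loss of the best expert.** Put $\mu=-\frac{29}2\rho L\ell^2$. By (12), the two points have losses

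$$\mu+\tfrac12L\ell^2(\zeta_{J_t}-\rho)\qquad\text{and}\qquad\mu+\tfrac32L\ell^2(\zeta_{J_t}-\rho).$$

Let $Y_a$ be the sum of $\zeta_{J_t}-\rho$ over block $a$. The best expert has total loss $T\mu+L\ell^2\sum_a(Y_a-|Y_a|/2)$.

The variables $\zeta_{J_t}$ are i.i.d., so $Y_a$ is centered with variance at least $\rho T/(4k)$. If $\rho T\ge2k$, Lemma 7 bounds the expected loss of the best expert by

$$T\mu-L\ell^2\sqrt{\rho Tk}/9. \tag{13}$$

**Loss of the learner.** We give the learner additional information. It is told $J_t$ at the start of round $t$. Whenever it plays or queries a point of $\mathcal C_j$, it is told $\zeta_j$, and we call $j$ *opened*. By (12), this determines all the values and gradients it receives. Conditionally on its history, the unopened bits remain independent $\mathrm{Bernoulli}(\rho)$ variables.

For $x\in\mathcal X$ and $s=\langle e_{J_t},x\rangle/\ell\le16$, the lower bound on $H$ and the inequality $F\ge0$ give, respectively,

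$$f_t(x)\ge\mu+L\ell^2(\zeta_{J_t}-\rho)\big(s-\tfrac{29}2\big),\qquad f_t(x)\ge\mu-\tfrac32\rho L\ell^2. \tag{14}$$

Let $\mathcal E_t$ be the event that $J_t$ is opened before $x_t$ is chosen. Outside $\mathcal E_t$, the first inequality shows that the conditional expected loss is at least $\mu$. On $\mathcal E_t$, we use the second.

Given the history before round $t$, the index $J_t$ is uniform on at least $T^2$ values. At most $T+B$ indices are ever opened in expectation. So $J_t$ is opened before round $t$ with probability at most $(T+B)/T^2$. Otherwise, $\mathcal E_t$ requires an extra query in round $t$. Hence

$$\sum_t\Pr(\mathcal E_t)\le1+B/T+B\le2(B+1).$$

The learner's expected loss is thus at least $T\mu-3\rho L\ell^2(B+1)$. Together with (13), for $\rho T\ge2k$,

$$\mathbb E\,\mathrm{Reg}_T\ge L\ell^2\Big(\frac{\sqrt{\rho Tk}}9-3\rho(B+1)\Big). \tag{15}$$

**Choice of $\rho$.** Take

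$$\rho=\min\Big\{\frac12,\ \frac{\sqrt{V/T}}{LD},\ \frac{Tk}{54^2(B+1)^2}\Big\}.$$

If $\rho T\ge2k$, the right side of (15) is at least $L\ell^2\sqrt{\rho Tk}/18$. If $\rho T<2k$, then $\tau\sqrt{\rho Tk}\le\sqrt2\,\tau k=O(D\sqrt{Vk})$ by the assumption on $V$. Combining either case with (10),

$$\mathcal R=\Omega\big(D\sqrt{Vk}+\tau\sqrt{\rho Tk}\big).$$

The second and third choices of $\rho$ give the two entries of the claimed minimum. If $\rho=1/2$, then $LD\sqrt{TV}\le2V$, and (10) alone suffices.

**Averaging learners.** Replace every $f_t$ by the single function $f(x)=F(x)-2\rho L\ell\langle e_0,x\rangle$. Then $V_T\le(2L\ell)^2\le V$ for all $\rho\le1/2$.

The function $f$ agrees with the former $f_t$ on the line through $0$ and $e_{J_t}$. That line contains the predictions of round $t$, and hence the decision of any averaging learner. The feedback is still determined by the opened bits, so (13)–(15) remain valid. Taking $\rho=\min\{1/2,\,Tk/(54^2(B+1)^2)\}$ and repeating the last step proves the bound on $\mathcal R^{\rm avg}$. ∎

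### B.3 Proof of Theorem 3

Let $\ell=D/3$ and $\rho=1/m$, and define $H$ by (11). Form $E=\lfloor T/(2m)\rfloor\ge T/(4m)$ epochs of $2m$ rounds, with independent $\mathrm{Bernoulli}(\rho)$ bits $\zeta_j$. In round $s\in[2m]$ of epoch $j$, the loss is

$$\zeta_j\,\frac{\min\{s,2m-s\}}m\,H(x-\ell)+a_s\rho L\ell x,\qquad a_m=-1,\quad a_s=2\ \text{ for }s\ne m.$$

Leftover rounds have loss $2\rho L\ell x$. The experts predict $2\ell$ and $3\ell$ when $s=m$, and both predict $0$ otherwise.

The first summand has expected gradient variation $2E\rho^2L^2\ell^2$. The second has variation $(4+18E)\rho^2L^2\ell^2$. Hence

$$\mathbb EV_T\le48E\rho^2L^2\ell^2\le3L^2D^2T/m^3 .$$

Put $\mu=-\frac32\rho L\ell^2$ and fix an epoch. Losses with $s\ne m$ are nonnegative, and the feedback does not depend on $\zeta_j$ until the learner plays above $\ell$. There are two cases.

- The learner plays above $\ell$ at some $s<m$. It pays at least $2\rho L\ell^2$ then, and at least $-3\rho L\ell^2$ at $s=m$. The total is at least $\mu$.
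- It does not. Its decision $x$ at $s=m$ is then independent of $\zeta_j$, and has expected loss $\rho H(x-\ell)-\rho L\ell x\ge\mu$.

The learner's expected total loss is therefore at least $E\mu$.

Let $Y=\sum_j(\zeta_j-\rho)$. The best expert has loss $E\mu+L\ell^2(Y-|Y|/2)$. The variance of $Y$ is at least $T/(8m^2)\ge1/2$, so Lemma 7 gives

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{LD^2}{18}\sqrt{\frac T{40m^2}}\ge\frac{LD^2\sqrt T}{114m}.\qquad∎$$

## Appendix C. Proof of the Dynamic Regret Bound (Theorem 4)

**Upper bound.** Let $\Gamma=V+LD\sqrt{TV}$ and $\eta=\sqrt{(D^2+2DP)/\Gamma}$. Run ProbeHedge with $q=0$ and $N=1$. The single expert starts from any $\hat y_1\in\mathcal X$, reuses the learner's gradients, and predicts $y_t$, where

$$y_t=\Pi_{\mathcal X}[\hat y_t-\eta g_{t-1}],\qquad\tilde y_t=\Pi_{\mathcal X}[\hat y_t-\eta g_t],\qquad\hat y_{t+1}=\Phi_t(\tilde y_t).$$

Since $V\ge L^2D^2$, the proof of Theorem 1(a) gives $\Lambda\le O(D\sqrt\Gamma)$. Then (9) gives $\hat V=O(\Gamma)$.

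The optimality conditions of the two projections are

$$2\eta\langle g_t,\tilde y_t-u_t\rangle\le\|\hat y_t-u_t\|^2-\|\tilde y_t-u_t\|^2-\|\tilde y_t-\hat y_t\|^2,$$

$$2\eta\langle g_{t-1},y_t-\tilde y_t\rangle\le\|\hat y_t-\tilde y_t\|^2-\|y_t-\tilde y_t\|^2-\|y_t-\hat y_t\|^2 .$$

Adding them to $2\eta\langle g_t-g_{t-1},y_t-\tilde y_t\rangle\le\eta^2\|g_t-g_{t-1}\|^2+\|y_t-\tilde y_t\|^2$ yields

$$2\eta\langle g_t,y_t-u_t\rangle\le\|\hat y_t-u_t\|^2-\|\tilde y_t-u_t\|^2+\eta^2\|g_t-g_{t-1}\|^2 .$$

Nonexpansiveness and Assumption 1 give

$$\|\hat y_{t+1}-u_{t+1}\|^2\le\|\tilde y_t-u_t\|^2+2D\|u_{t+1}-\Phi_t(u_t)\|.$$

Summing over $t$ and using convexity, the dynamic regret is at most

$$\Lambda+\frac{D^2+2DP}{2\eta}+\frac{\eta\hat V}2=O\Big(\sqrt{(D^2+DP)\,\Gamma}\Big).$$

**Lower bound.** Use the instances of Appendix B.2 with $B=0$, $k=1+\lfloor P/D\rfloor\le T$ and $N=2^k$. Then $V\ge L^2D^2\ln N$.

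In the linear instance, let $\Phi_t$ be the identity. In the trap instance, let $\Phi_t$ be the reflection that exchanges $e_{J_t}$ and $e_{J_{t+1}}$. These maps reveal nothing beyond the indices already given to the learner.

Every expert follows the model except at the $k-1$ block boundaries, so it has $P_T'\le(k-1)D\le P$. The experts are thus admissible comparators. Appendix B.2 gives dynamic regret

$$\Omega\Big(D\sqrt{Vk}+\min\big\{D\sqrt{LDk\sqrt{TV}},\ \tau Tk\big\}\Big).$$

Since $D\sqrt{LDk\sqrt{TV}}\le D\sqrt{Vk}+\tau\sqrt{Tk}$, this is $\Omega(D\sqrt{k\Gamma})$. ∎

## Appendix D. Technical Lemmas

The first lemma is the standard analysis of online gradient descent (Zinkevich, 2003).

**Lemma 5.** *Let $a_1,\dots,a_T\in\mathbb R$, $y_1\in[0,1]$ and $y_{t+1}=\Pi_{[0,1]}[y_t-\eta_ta_t]$. For every $y\in[0,1]$:*

*(i) If $\eta_t>0$ is nonincreasing, then $\sum_ta_t(y_t-y)\le\frac1{2\eta_T}+\frac12\sum_t\eta_ta_t^2$.*

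*(ii) If $\eta_t=(2\sum_{s\le t}a_s^2)^{-1/2}$, then $\sum_ta_t(y_t-y)\le\sqrt{2\sum_ta_t^2}$.*

*Proof.* Projection is nonexpansive, so

$$a_t(y_t-y)\le\frac{(y_t-y)^2-(y_{t+1}-y)^2}{2\eta_t}+\frac{\eta_ta_t^2}2 .$$

Summing and using $(y_t-y)^2\le1$ proves (i). For (ii), discard any initial rounds with $a_t=0$. Then apply (i) together with $\sum_ta_t^2/\sqrt{\sum_{s\le t}a_s^2}\le2\sqrt{\sum_ta_t^2}$. ∎

**Lemma 6** (Nesterov, 2018, Theorem 2.1.5). *If $f$ is convex and $L$-smooth on $\mathbb R^d$, then for all $x,y$,*

$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).$$

**Lemma 7.** *Let $Y$ be a sum of independent centered random variables with values in $[-1,1]$. If $\sigma^2=\mathbb EY^2\ge1/2$, then $\mathbb E|Y|\ge\sigma/\sqrt5$.*

*Proof.* Expanding the fourth power gives $\mathbb EY^4\le\sigma^2+3\sigma^4\le5\sigma^4$. Hölder's inequality gives $\sigma^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, and the claim follows. ∎
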